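\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Boosting for Quartets, Betweenness and Triplets:\\ Almost Linear Mistake Bounds in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of quartet topologies in an unknown tree with $n$ leaves. An unbounded learner needs only $O(n\log n)$ mistakes, but finding a tree that fits given quartets is NP-hard, and the standard linear relaxation has about $n^2$ parameters.

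We show that efficient learners attain the information-theoretic exponent. A polynomial-time algorithm makes $n^{1+o(1)}$ expected mistakes on every sequence of quartets labeled by a tree, and hence learns from almost linearly many examples under every distribution. It builds a weak online learner on a randomized sparse cover of the pairs seen so far, and boosts it by the rescale-and-project method of Hazan and Singh. The same bound holds for betweenness in a linear order, and $O(n\log^3 n)$ mistakes suffice for rooted triplets.

Almost linear samples also suffice under random label noise. For adversarial noise we compete with the best tree up to a multiplicative factor. Removing that factor requires $n^{2-o(1)}$ examples if noisy $4$-XOR is hard.
\end{abstract}

\section{Introduction}

A classical task in phylogenetics is to infer a tree on $n$ species from its restrictions to four species at a time. Any four leaves $a,b,c,d$ of an unrooted binary tree induce one of three \emph{topologies}, $ab|cd$, $ac|bd$ or $ad|bc$, where $ab|cd$ means that some edge separates $\{a,b\}$ from $\{c,d\}$. Two related tasks concern triples: which of three items lies between the others in a hidden order, and which is the outlier in a hidden hierarchy.

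As prediction problems these are statistically easy. There are $2^{O(n\log n)}$ trees and orders, so the halving algorithm makes $O(n\log n)$ mistakes. Disjoint tuples with random labels force $\Omega(n)$. The difficulty is computational: it is NP-complete to decide whether some tree fits a set of quartets \cite{Ste92}, or some order fits a set of betweenness constraints \cite{Opa79}.

One way around this is to treat the $\binom n2$ leaf distances as free parameters. By the four-point condition \cite{Bun74} each label is a pair of linear inequalities, so halfspace learning \cite{MT94} gives $\tilde O(n^2)$ mistakes. This is the best efficient bound we know of for quartets from an arbitrary source. It leaves open whether efficiency costs a polynomial factor in data, as it is believed to for sparse halfspaces \cite{DLS13} and tensor completion \cite{BM16}.

We show that it does not. Our starting point is the method of Hazan and Singh \cite{HS21}. They take online learners with a small multiplicative edge $\gamma$, scale the predictions by $1/\gamma$, combine them by Frank--Wolfe steps on a loss extended beyond the decision set, and project back. Two features of the method matter here. A tiny edge is paid for in the number of copies, that is, in time. Also, each copy receives losses that do not depend on its own coins. It is therefore enough to design a randomized learner that gains a little on a constant fraction of any fixed sequence.

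\subsection{Setting and contributions}

In each of $T$ rounds the learner is shown four distinct items of $[n]$, predicts a topology, and then sees a label. The sequence is arbitrary but fixed in advance; adaptive sequences are treated at the end of Section~\ref{sec:analysis}. Let $\OPT$ be the least number of labels on which a binary tree with leaf set $[n]$ errs. Throughout, $n\ge4$ and
\[
\Gamma=\exp\big(\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)}.
\]

We reduce the three-way choice to binary ones. A \emph{duel} consists of two ordered pairs $(a,d)$ and $(b,c)$, with $a\ne d$ and $b\ne c$, and has a label $y\in\{\pm1\}$. For quartets, $y=+1$ stands for $ab|cd$ and $y=-1$ for $ac|bd$.

\begin{definition}\label{def:weak}
Fix a sequence of duels with labels $y_t$. Consider an algorithm that sees the pairs of round $t$, outputs $\W_t\in[-1,1]$, and then receives $g_t=w_ty_t$. It is \textbf{$(\gamma,R)$-weak} on the sequence if, for every fixed choice of weights $w_t\in[0,1]$,
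\[
\E\sum_t g_t\W_t\ \ge\ \gamma\Big(\sum_t w_t-R\Big).
\]
\end{definition}

This is the condition of \cite{HS21} restricted to linear losses that reweight the labels without flipping them. We construct such a learner and obtain the following.

\begin{theorem}[Main]\label{thm:intro}
There is a randomized algorithm, running in time $\mathrm{poly}(n,T)$, that on every sequence of labeled quartets satisfies
\[
\boxed{\ \E[\mathrm{Mistakes}]\ \le\ \Gamma^{O(1)}\cdot(n+\OPT).\ }
\]
\end{theorem}

Explicit parameters appear in Theorem~\ref{thm:main}. Three points are worth noting.
\begin{enumerate}
\item When a tree fits the labels the bound is $n^{1+o(1)}$, so the exponent is optimal. Nothing is assumed about the shape of the tree or the choice of quartets.
\item The same bound holds for betweenness (Theorem~\ref{thm:between}). For rooted triplets it improves to $O(n\log^3n+\OPT\log n)$ (Theorem~\ref{thm:triplets}).
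\item Random label noise costs no multiplicative factor in the error (Theorem~\ref{thm:noise}). For adversarial noise, a factor of at least $4/3$ on $\OPT$ is necessary under a standard assumption (Theorem~\ref{thm:hard}).
\end{enumerate}
We do not determine whether $\Gamma^{O(1)}$ can be replaced by a polylogarithm, nor the best factor on $\OPT$.

\subsection{Related Work}

Most algorithms for quartets output a tree, and therefore either restrict the input or satisfy only a fraction of it. There is an approximation scheme when all quartets are given \cite{JKL01}. Reconstruction from uniformly sampled quartets is studied in \cite{SY12,ACLM26}. For satisfiable betweenness instances, semidefinite programming satisfies half of the constraints \cite{CS98}. A learner that chooses its own triplet queries needs $O(n\log n)$ of them \cite{EK18}. Our learner has no control over the data, and it is improper: its predictions need not come from any tree.

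Avdiukhin et al.\ \cite{AYV23} determine the information-theoretic complexity of learning hierarchies from labeled tuples, in both the PAC and online models. For rooted triplets a consistent tree can be found efficiently \cite{ASSU81}. This gives an efficient PAC learner, but not by itself a small mistake bound.

Relations on \emph{pairs}, such as cuts and rankings, admit near-optimal efficient online algorithms through matrix prediction \cite{HKS12,Chr14,HPP16}. Christiano \cite{Chr14} asks what can be done efficiently for larger tuples, where the direct reduction to matrices uses $n^2$ rows for triples and quadruples. We use matrix prediction with $n^{1+o(1)}$ rows that are chosen online. Their construction adapts the random radii of Linial and Saks \cite{LS93} and the sampling hierarchies behind distance oracles and spanners \cite{TZ05,BS07}. The analysis uses heavy paths \cite{ST83}.

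Algorithm~\ref{alg:boost} is that of \cite{HS21}, specialized to an interval. Earlier online boosters for classification include \cite{CLL12,BKL15}, and passing an example to a weak learner with probability equal to its weight is taken from \cite{BKL15}. The distance penalty also appears in \cite{CO18}. Our contribution is the weak learner, chiefly Lemmas~\ref{lem:hubs} and~\ref{lem:margin}.

\section{Improper learning and hubs}

\subsection{Preliminaries}

Let $L=\lfloor\log_2n\rfloor+1$, and let $\Pi$ be the projection of $\R$ onto $[-1,1]$. A prediction $q\in[-1,1]$ for the label $y$ has loss $(1-u)/2$, where $u=yq$. The extension operator of \cite{HS21} adds a distance penalty to this loss and then smooths it:
\[
\ell(u)=\frac{1-u}{2}+\frac{|u-\Pi(u)|}{2}=\max\Big\{0,\frac{1-u}2,-u\Big\},
\qquad
\hat\ell(u)=\inf_{v\in\R}\Big\{\ell(v)+\frac{(u-v)^2}{2\delta}\Big\}.
\]
The function $\ell$ is convex, nonnegative, nonincreasing and $1$-Lipschitz. It vanishes for $u\ge1$ and is at least $1/2$ for $u\le0$. By standard properties of the Moreau envelope \cite{Bec17}, $\hat\ell$ is convex, nonnegative and $\frac1\delta$-smooth, and
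\begin{equation}\label{eq:moreau}
-1\le\hat\ell'\le0,\qquad \ell-\delta/2\le\hat\ell\le\ell .
\end{equation}

We also need the matrix exponentiated gradient method \cite{TRW05}, with a second-order correction as in \cite{SL14}. The guarantee is of the same type as in \cite{HKS12}, and we prove it in Section~\ref{sec:analysis}.

\begin{lemma}[Matrix learner]\label{lem:matrix}
Let $0<\eta\le1/2$, let $g_t\in[-1,1]$, and let $Z_t\in\R^{J\times J}$ satisfy $\sum_{j,j'}|Z_t(j,j')|\le1$. Put
\[
Y_t=\frac{Z_t+Z_t^\top}{2},\qquad A_t=\sum_{r<t}\big(\eta g_rY_r-\eta^2g_r^2Y_r^2\big),\qquad
p_t=J\,\frac{\tr(e^{A_t}Y_t)}{1+\tr e^{A_t}} .
\]
Then $|p_t|\le J$. For all vectors $\phi_1,\dots,\phi_J$ of Euclidean norm at most $1$, the \emph{scores} $\sigma_t=\sum_{j,j'}Z_t(j,j')\ip{\phi_j}{\phi_{j'}}$ lie in $[-1,1]$ and satisfy
\[
\sum_tg_t(\sigma_t-p_t)\ \le\ \eta\sum_tg_t^2+\frac{J\ln(1+J)}{\eta}.
\]
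\end{lemma}

The lemma holds for each sequence, so the $g_t$ may be chosen adaptively. We state the algorithms in real arithmetic; computing the $p_t$ to inverse polynomial accuracy changes our bounds negligibly.

\subsection{The hub procedure}

Suppose the tree contains a long path and $b,c$ hang from it close together. No single bounded monotone function along the path separates all such pairs by a large margin. A steep ramp placed near $b$ and $c$ does separate them, but the learner does not know where they are. We therefore let items share \emph{hubs}, and give each hub its own ramp in the analysis. An item must use few hubs, and most pairs must have a common hub at a distance comparable to their own. That distance is hidden, so we model it as a hidden color.

Given $\eps\in[1/n,1/2]$, define
\begin{equation}\label{eq:params}
k=\Big\lceil\sqrt{\frac{\ln n}{\ln(L/\eps)}}\Big\rceil,\quad
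D=\lceil(3n)^{1/k}\rceil,\quad
\kappa=\Big\lceil\frac{6L^2(k+1)}{\eps}\Big\rceil,\quad
\Lambda=\Big\lceil\frac{12D\kappa^{k+1}}{\eps}\Big\rceil .
\end{equation}
We use the same formulas for $\eps=1/8$ when $n<8$. Since $\kappa=(L/\eps)^{O(1)}$, we have
\begin{equation}\label{eq:Lambda}
\Lambda=\exp\Big(O\big(\sqrt{\ln n\,\ln(L/\eps)}\big)\Big).
\end{equation}

\begin{definition}[Hub procedure]\label{def:hubs}
Fix an integer $\Delta\ge\kappa D$. The procedure handles at most $n\Delta$ pairs of distinct items. Each item is represented by a \emph{node}, which is replaced by a fresh node after it has occurred in $\Delta$ pairs. Each node $h$ has an independent rank $\rho(h)\in\{0,\dots,k\}$ with $\Pr[\rho(h)\ge r]=D^{-r}$ for $0\le r\le k$. The procedure keeps a graph $H$ on the nodes, initially empty, and the lists
\[
\mathcal L(v)=\{h:\ \mathrm{dist}_H(h,v)\le\rho(h)+1\}.
\]
Given a pair with nodes $u,v$, it outputs the hub set $C=\mathcal L(u)\cap\mathcal L(v)$ if both lists have size at most $\Lambda$, and $C=\emptyset$ otherwise. It then adds the edge $uv$ to $H$ with probability $\kappa D/\Delta$.
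\end{definition}

Given a coloring of the pairs, call a pair \emph{served} if some $h\in C$ is joined to each of its two nodes by a walk in $H$ of length at most $k+1$, all of whose edges have the color of the pair.

\begin{lemma}\label{lem:hubs}
Fix a sequence of at most $n\Delta$ pairs and a coloring of it with at most $L^2$ colors, both independent of the procedure's coins.
\begin{enumerate}
\item There are at most $3n$ nodes, and the hub sets of the pairs at any one node have a union of size at most $\Lambda$.
\item The expected number of pairs that are not served is at most $\eps n\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items occur at most $2n\Delta$ times in total, so there are at most $n+2n$ nodes. Lists only grow. Hence all hubs output at $v$ belong to the last value of $\mathcal L(v)$ that has size at most $\Lambda$. This proves the first part.

Let $B_\omega(v,r)$ be the ball of radius $r$ about $v$ in the current edges of $H$ of color $\omega$. Call an arriving pair $u,v$ of color $\omega$ \emph{close} if some $h$ lies in both $B_\omega(u,\rho(h)+1)$ and $B_\omega(v,\rho(h)+1)$. A close pair is served unless one of its lists is too long. We bound the two kinds of failure separately.

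\emph{Long lists.} The input pairs form a fixed multigraph on the nodes, of degree at most $\Delta$. The expected number of simple paths of length $j$ from $v$ in the final $H$ is thus at most $(\kappa D)^j$. A node at distance $j\in[1,k+1]$ enters the list with probability $D^{1-j}$. So the final list satisfies
\[
\E|\mathcal L(v)|\le1+\sum_{j=1}^{k+1}D\kappa^j\le3D\kappa^{k+1}.
\]
By Markov's inequality, each pair has a list longer than $\Lambda$ with probability at most $\eps/2$.

\emph{Pairs that are not close.} Consider such a pair, of color $\omega$, on arrival. Let $r\le k$ be the largest integer such that $B_\omega(u,r)\cup B_\omega(v,r)$ contains a node $h$ of rank at least $r$. The value $r=0$ always qualifies. Name the nodes so that $h\in B_\omega(u,r)$. As the pair is not close, $h\notin B_\omega(v,r+1)$. By the choice of $r$, the ball $B_\omega(v,r+1)$ has no node of rank greater than $r$. If the edge is added then $h$ enters this ball, and we charge the pair to $(v,\omega,r)$.

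To bound the charges to $(v,\omega,r)$, condition on which edges are added. This fixes an order in which nodes enter $B_\omega(v,r+1)$, with ties broken by index, and leaves the ranks independent. In this order, count the nodes of rank at least $r$ up to and including the first one of rank greater than $r$. Each charge brings in a new node of rank at least $r$ at a time when the ball has none of greater rank. So the count bounds the number of charges. For $r<k$ the count is dominated by a geometric variable of mean $D$. For $r=k$ its mean is at most $3nD^{-k}\le1$. The expected total number of charges is therefore at most $3nL^2(k+1)D$.

Whether a pair is close is determined before its own coin is tossed. Hence the expected number of pairs that are not close is at most
\[
\frac{\Delta}{\kappa D}\cdot3nL^2(k+1)D\le\frac{\eps n\Delta}{2}.\qedhere
\]
\end{proof}

The hubs define features. We use one coordinate $(*,v)$ for each item $v$, and one coordinate $(h,v)$ for each node $v$ and each hub $h$ output at $v$. Coordinates are numbered on first use, and by Lemma~\ref{lem:hubs} there are at most $J=n(3\Lambda+1)$. Writing the same letter for an item and its current node, we map a pair $(u,v)$ with hub set $C$ to
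\[
z(u,v)=\frac14\Big(e_{(*,u)}-e_{(*,v)}+\frac1{|C|}\sum_{h\in C}\big(e_{(h,u)}-e_{(h,v)}\big)\Big)\in\R^J,
\]
where an empty average is zero. For a duel we pass $(a,d)$ and then $(b,c)$ to the procedure, and form
\begin{equation}\label{eq:Z}
Z=z(a,d)\,z(b,c)^\top .
\end{equation}
Since $\|z(u,v)\|_1\le1$, this is a valid input for Lemma~\ref{lem:matrix}.

\section{Algorithm and Main Theorems}

Define
\begin{equation}\label{eq:theta}
\theta=\frac{1}{1152\,L^4(k+1)^2\Lambda^2}.
\end{equation}
For the online algorithm we take $\eps=1/8$, $\eta=\theta/8$ and $\gamma=\theta/(2J)$. Let $\Delta$ be the least even integer for which $M=n\Delta/2$ is at least $64J\ln(1+J)/\theta^2$. Then $\Delta\ge\Lambda\ge\kappa D$, as Definition~\ref{def:hubs} requires.

Algorithm~\ref{alg:weak} is the weak learner. It works in blocks of $M$ kept rounds. The ranks and edge coins of a block are drawn at its start, and are used in order as nodes and pairs arrive. Algorithm~\ref{alg:boost} is the booster.

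\begin{algorithm}[h]
\caption{Weak learner for duels}\label{alg:weak}
\begin{algorithmic}[1]
\STATE Start a hub procedure and a matrix learner.
\FOR{each round $t$}
\STATE Save the state. Form $Z_t$ by \eqref{eq:Z}, compute $p_t$, and output $\W_t=p_t/J$.
\STATE Receive $g_t=w_ty_t$.
\STATE With probability $w_t$, \emph{keep} the round and pass $y_t$ to the matrix learner. Otherwise restore the saved state.
\STATE After every $M$ kept rounds, restart both components with fresh coins.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Booster for duels}\label{alg:boost}
\begin{algorithmic}[1]
\STATE Take $\delta=1/T$ and $N=\lceil16T^2/\gamma^2\rceil$ independent copies $\W^1,\dots,\W^N$ of Algorithm~\ref{alg:weak}.
\FOR{each round $t$}
\STATE Set $q_t^0=0$. For $i=1,\dots,N$, set $q_t^i=(1-\alpha_i)q_t^{i-1}+\alpha_i\W_t^i/\gamma$, where $\alpha_i=2/(i+1)$.
\STATE Predict the sign of $\Pi(q_t^N)$, and receive $y_t$.
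\STATE For $i=1,\dots,N$, pass $g_t^i=-\hat\ell'(y_tq_t^{i-1})\,y_t$ to $\W^i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To predict quartets, number the three topologies of each quartet and run three boosters. Booster $j$ is given the duel between the two topologies other than the $j$-th. We predict a topology that wins both of its duels, and an arbitrary one if there is none. When the label is topology $j$, booster $j$ discards the round and returns to its previous state. The other two receive the labels of their duels.

\begin{theorem}[Main]\label{thm:main}
On every sequence of $T$ labeled quartets, this algorithm satisfies
\[
\E[\mathrm{Mistakes}]\ \le\ 6\Big(M+1+\frac{4\,\OPT}{\theta}\Big).
\]
\end{theorem}

By \eqref{eq:Lambda} we have $1/\theta=\Gamma^{O(1)}$ and $M=n\Gamma^{O(1)}$, while $N$ and $J$ are polynomial in $n$ and $T$. Thus Theorem~\ref{thm:intro} follows.

\section{Analysis}\label{sec:analysis}

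Fix a tree, and call a duel \emph{clean} if its label is the topology that the tree induces. The central step shows that one family of vectors never has the wrong sign on a clean duel, and has a margin whenever both pairs are served.

\begin{lemma}\label{lem:margin}
For every binary tree there is a coloring of the pairs of leaves with at most $L^2$ colors such that the following holds. In every run of the hub procedure, there are vectors $\phi_1,\dots,\phi_J$ of norm at most $1$ whose score $\sigma$ on any clean duel satisfies $y\sigma\ge0$, and satisfies $y\sigma\ge\theta$ if both pairs are served.
\end{lemma}

\begin{proof}
\emph{Positions and colors.} Root the tree by subdividing an edge. At each internal vertex, call the edge to a child with the most leaves \emph{heavy} and the other child edge \emph{light}. Deleting the light edges leaves vertex-disjoint \emph{heavy paths}. The \emph{depth} of a heavy path is the number of light edges above it. Crossing a light edge at least halves the number of leaves, so depths lie in $\{0,\dots,L-1\}$. The route from the root to a leaf meets at most one heavy path of each depth, and meets it in an initial segment.

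For a heavy path $P$ and a leaf $v$, let $\pos_P(v)\in\{0,\dots,n\}$ be the number of vertices of $P$ on the route to $v$. For distinct leaves $u,v$, the numbers $\pos_P(u)$ and $\pos_P(v)$ are positive and different exactly when $P$ contains the lowest common ancestor of $u$ and $v$. Color the pair by the depth of this $P$ and by the integer $s\in\{0,\dots,L-1\}$ with
\[
2^s\le|\pos_P(u)-\pos_P(v)|<2^{s+1}.
\]

\emph{The vectors.} We identify nodes with their leaves. Define vectors $\lambda(v)$ and $\psi_h(v)$, indexed by heavy paths, by
\[
\lambda(v)_P=\mathbf 1[\pos_P(v)\ge1],\qquad
\psi_h(v)_P=\lambda(h)_P\sum_{s=0}^{L-1}\Pi\Big(\frac{\pos_P(v)-\pos_P(h)}{2^{s+1}(k+1)}\Big).
\]
Then $\|\lambda(v)\|^2\le L$ and $\|\psi_h(v)\|^2\le L^3$. So the concatenated vectors
\[
\phi_{(*,v)}=\frac{\big(\sqrt{17L^3}\,\lambda(v),\ \lambda(v)\big)}{\sqrt{18L^4}},\qquad
\phi_{(h,v)}=\frac{\big(0,\ \psi_h(v)\big)}{\sqrt{18L^4}}
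\]
have norm at most $1$. Unused coordinates get the zero vector. For a pair $(u,v)$ with hub set $C$, put
\[
\Psi(u,v)=\lambda(u)-\lambda(v)+\frac1{|C|}\sum_{h\in C}\big(\psi_h(u)-\psi_h(v)\big),
\]
so that $\|\Psi(u,v)\|\le4L^{3/2}$. The score of a duel is given by
\begin{equation}\label{eq:score}
288L^4\,\sigma=17L^3\ip{\lambda(a)-\lambda(d)}{\lambda(b)-\lambda(c)}+\ip{\Psi(a,d)}{\Psi(b,c)} .
\end{equation}
Every term of $\Psi(u,v)_P$ has the form $f(\pos_P(u))-f(\pos_P(v))$ with $f$ nondecreasing. Hence each term is zero or has the sign of $\pos_P(u)-\pos_P(v)$.

Exchanging $b$ and $c$ negates both $y$ and $\sigma$, so assume $y=+1$. The paths from $a$ to $d$ and from $b$ to $c$ then intersect in a path $Q$ with at least one edge, and each edge of $Q$ separates $\{a,b\}$ from $\{c,d\}$.

\emph{Case 1: $Q$ contains a light edge.} The coordinate $\lambda(\cdot)_P$ is constant if $P$ contains the root. Otherwise it indicates the leaves below the light edge on top of $P$. The first inner product in \eqref{eq:score} therefore equals the number of light edges of $Q$. The second is at least $-16L^3$. So $288L^4\sigma\ge L^3$, and $\sigma\ge\theta$.

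\emph{Case 2: $Q$ lies within one heavy path $P_0$.} Now the first inner product is zero. Suppose that a heavy path $P$ contributes to the second. Then $\pos_P(a)\ne\pos_P(d)$, so some vertex of $P$ is on the route to exactly one of $a,d$, and thus on the path between them. Likewise $P$ meets the path from $b$ to $c$. Three pairwise intersecting subtrees of a tree have a common vertex. So $P$ meets $Q$, and $P=P_0$. It follows that
\[
288L^4\sigma=\Psi(a,d)_{P_0}\,\Psi(b,c)_{P_0}.
\]
Among the four leaves, an edge of $Q$ has exactly $a,b$ or exactly $c,d$ below it. Hence $\pos_{P_0}(a)-\pos_{P_0}(d)$ and $\pos_{P_0}(b)-\pos_{P_0}(c)$ are nonzero and of the same sign. This gives $\sigma\ge0$.

Finally, let $(u,v)$ be one of the two pairs and suppose that it is served by $h$. If $\pos_{P_0}(u)$ or $\pos_{P_0}(v)$ is zero, the $\lambda$ term gives $|\Psi(u,v)_{P_0}|\ge1$. Otherwise the color of the pair consists of the depth of $P_0$ and some $s$. A leaf lies below only one heavy path of that depth. So a walk of this color from $u$ or $v$ stays among the leaves below $P_0$, and changes $\pos_{P_0}$ by less than $2^{s+1}$ per step. Thus $\lambda(h)_{P_0}=1$, and the $s$-th summand of $\psi_h(\cdot)_{P_0}$ is clipped at neither $u$ nor $v$. Its two values differ by at least $1/(2(k+1))$. As $|C|\le\Lambda$, in both situations
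\[
|\Psi(u,v)_{P_0}|\ge\frac1{2(k+1)\Lambda}.
\]
If both pairs are served, this yields $\sigma\ge\theta$ by \eqref{eq:theta}.
\end{proof}

\begin{lemma}\label{lem:weak}
If all but $\OPT$ duels of a sequence are clean for some tree, then Algorithm~\ref{alg:weak} is $(\gamma,R)$-weak on it, with $R=M+4\,\OPT/\theta$.
\end{lemma}

\begin{proof}
The output $p_t$ is independent of the coin that decides whether round $t$ is kept. So $\E\sum_tg_tp_t=\E\sum_{t\text{ kept}}y_tp_t$. Condition on the set of kept rounds, and let $K$ be its size. This set is independent of the coins of the hub procedures.

Consider a block with $M'\le M$ kept rounds, of which $F$ are not clean. It supplies at most $2M=n\Delta$ pairs. By Lemma~\ref{lem:hubs}, at most $\eps n\Delta=M/4$ of its rounds contain an unserved pair, in expectation. Lemma~\ref{lem:margin} and $|\sigma_t|\le1$ give
\[
\E\sum y_t\sigma_t\ge\theta\big(M'-F-M/4\big)-F .
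\]
The bound of Lemma~\ref{lem:matrix} is at most $\theta M/8+8J\ln(1+J)/\theta\le\theta M/4$. So the block has $\E\sum y_tp_t\ge\theta M'-\theta M/2-2F$.

There are at most $K/M+1$ blocks, and their total is at least $\theta K/2-\theta M/2-2\,\OPT$. Divide by $J$ and use $\E K=\sum_tw_t$.
\end{proof}

The next lemma is the Frank--Wolfe argument of \cite{HS21}, carried out in expectation.

\begin{lemma}\label{lem:boost}
If Algorithm~\ref{alg:weak} is $(\gamma,R)$-weak on a sequence of at most $T$ duels, then Algorithm~\ref{alg:boost} makes at most $2(R+1)$ mistakes on it in expectation.
\end{lemma}

\begin{proof}
By \eqref{eq:moreau}, $g_t^i=w_t^iy_t$ with $w_t^i\in[0,1]$. These weights depend only on the coins of $\W^1,\dots,\W^{i-1}$. Conditioning on those coins and applying Definition~\ref{def:weak},
\[
\E\sum_tg_t^i\big(\W_t^i/\gamma-q_t^{i-1}\big)\ \ge\ \E\sum_tg_t^i\big(y_t-q_t^{i-1}\big)-R\ \ge\ S_{i-1}-R,
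\]
where $S_i=\E\sum_t\hat\ell(y_tq_t^i)$. The last step uses convexity and $\hat\ell(1)=0$. All iterates lie in $[-1/\gamma,1/\gamma]$, so smoothness gives
\[
S_i-R\le(1-\alpha_i)(S_{i-1}-R)+\alpha_i^2c_0,\qquad c_0=\frac{2T}{\delta\gamma^2}.
\]
It follows by induction that $S_i-R\le4c_0/(i+1)$. The base case holds because $\alpha_1=1$, and the step because $\frac{i-1}{i}+\frac1{i+1}\le1$. Our choice of $N$ gives $S_N\le R+1/2$. By \eqref{eq:moreau}, $\E\sum_t\ell(y_tq_t^N)\le R+1$. Each mistake contributes at least $1/2$ to this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a tree that errs $\OPT$ times. After discarded rounds are removed, each booster sees a fixed sequence of duels, of which all but at most $\OPT$ are clean. A wrong quartet prediction means that the labeled topology lost one of its two duels, and neither of those is discarded. Apply Lemmas~\ref{lem:weak} and~\ref{lem:boost} to the three boosters and add the bounds.
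\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
The absolute values of the entries of $Y_t$ sum to at most $1$. Hence $\|Y_t\|_{\mathrm{op}}\le1$, $|p_t|\le J$ and $|\sigma_t|\le1$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. With the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, this gives $\tr e^{A_{t+1}}\le\tr\big(e^{A_t}(I+\eta g_tY_t)\big)$. So $\ln(1+\tr e^{A_t})$ grows by at most $\eta g_tp_t/J$ in round $t$, and the final matrix $A$ satisfies
\[
J\max\{0,\lambda_{\max}(A)\}\le J\ln(1+\tr e^{A})\le J\ln(1+J)+\eta\sum_tg_tp_t .
\]
Let $\Phi$ have columns $\phi_j$, and put $U=\Phi^\top\Phi$. Then $U\succeq0$ and $\tr U\le J$, so the left side is at least $\tr(UA)$. Moreover $\tr(UY_t)=\sigma_t$, and $\tr(UY_t^2)=\|\Phi Y_t\|_F^2\le1$ by the triangle inequality over the entries of $Y_t$. Therefore $\tr(UA)\ge\eta\sum_tg_t\sigma_t-\eta^2\sum_tg_t^2$, and the claim follows.
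\end{proof}

\paragraph{Adaptive sequences.} In each round, rerun the algorithm on the history with fresh coins. The probability of a mistake is then a fixed function of the sequence up to that round. Theorem~\ref{thm:main} bounds the sum of these probabilities on every sequence. So the theorem also holds, with $\E[\OPT]$ in place of $\OPT$, when the data depend on past predictions.

\section{Boosting for Betweenness}

Here each round presents three distinct items, and the label names the middle one. The benchmark $\OPT$ is the least number of errors of a permutation $\pi$ of $[n]$.

\begin{theorem}[Betweenness]\label{thm:between}
The bound of Theorem~\ref{thm:main} is attained in time $\mathrm{poly}(n,T)$ for betweenness.
\end{theorem}

\begin{proof}
Represent the duel between ``$b$ is in the middle'' ($y=+1$) and ``$a$ is in the middle'' ($y=-1$) by the pairs $(a,b)$ and $(a,c)$. On a clean duel $c$ is first or last among the three, so
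\[
y=\sgn(\pi(a)-\pi(b))\cdot\sgn(\pi(a)-\pi(c)).
\]
Only Lemma~\ref{lem:margin} refers to trees, so it suffices to prove its analogue. Use its construction with a single coordinate $P_0$ and $\pos_{P_0}=\pi$, and color a pair $u,v$ by $\lfloor\log_2|\pi(u)-\pi(v)|\rfloor$. Then $\lambda\equiv1$ and $288L^4\sigma=\Psi(a,b)\Psi(a,c)$. As before, $\Psi(u,v)$ is zero or has the sign of $\pi(u)-\pi(v)$. A hub that serves a pair of color $s$ is within $2^{s+1}(k+1)$ of both items, which gives $|\Psi(u,v)|\ge1/(2(k+1)\Lambda)$. So $y\sigma\ge0$ on every clean duel, and $y\sigma\ge\theta$ when both pairs are served.
\end{proof}

\subsection{Application to rooted triplets}

In a rooted binary tree, the label $ab|c$ says that the lowest common ancestor of $a,b$ is strictly below that of $a,c$. This is a quartet whose fourth leaf is attached above the root, so Theorem~\ref{thm:main} applies. But the root orients every heavy path, which makes hubs unnecessary.

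\begin{theorem}[Rooted triplets]\label{thm:triplets}
A deterministic polynomial-time algorithm makes $O(n\log^3n+\OPT\log n)$ mistakes on every sequence of labeled rooted triplets.
\end{theorem}

\begin{proof}
Consider the duel between $ab|c$ ($y=+1$) and $ac|b$ ($y=-1$). Define $\lambda$ as in Lemma~\ref{lem:margin}, and let $\pi$ be the depth-first order of the leaves that visits light children first. On a clean duel,
\begin{equation}\label{eq:triplet}
y\Big(2\ip{\lambda(a)}{\lambda(b)-\lambda(c)}+\sgn(\pi(b)-\pi(c))\Big)\ge1 .
\end{equation}
To see this, take $y=+1$ by symmetry. The inner product counts the light edges between the two lowest common ancestors. If there is one, \eqref{eq:triplet} is immediate. If there is none, then $c$ lies below the light child of the upper ancestor and $b$ below its heavy child, so $\pi(c)<\pi(b)$.

Write each $\pi(v)$ with $L$ bits. Let $\mu(v)$ be the indicator vector of its nonempty prefixes. Let $\mu'(v)$ have, for each such prefix, an entry at that prefix with its last bit flipped. The entry is $+1$ if the flipped bit is $1$ and $-1$ otherwise. Then $\|\mu(v)\|^2=\|\mu'(v)\|^2=L$ and $\ip{\mu(b)}{\mu'(c)}=\sgn(\pi(b)-\pi(c))$.

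Use $J=3n$ coordinates $v,v',v''$, with the vectors $\lambda(v),\mu(v),\mu'(v)$ divided by $\sqrt L$, and the matrix $Z=\frac15\big(2e_a(e_b-e_c)^\top+e_{b'}e_{c''}^\top\big)$. By \eqref{eq:triplet}, clean duels have $y\sigma\ge\theta_0=1/(5L)$. Run the matrix learner with $\eta=\theta_0/2$ and predict the sign of $p_t$. Pass $g_t=y_t$ after a mistake and $g_t=0$ otherwise. Then $\sum_tg_tp_t\le0$, so by Lemma~\ref{lem:matrix} the number $K$ of mistakes obeys
\[
\theta_0K-2\,\OPT\le\theta_0K/2+2J\ln(1+J)/\theta_0 .
\]
Solve for $K$ and add over the three duels.
\end{proof}

\section{Learning from Random Examples}

Now let the labeled examples be drawn i.i.d.\ from an arbitrary distribution, and let $\mathrm{opt}$ be the least error probability of a tree, or of an order. Stop the online algorithm just before a uniformly random round, and use its state to label new examples. The expected error is the expected number of mistakes divided by $T$. Since $\E[\OPT]\le T\cdot\mathrm{opt}$, we get the following.

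\begin{corollary}
For quartets and for betweenness, a polynomial-time algorithm given $T$ examples returns a predictor with expected error at most $\Gamma^{O(1)}(\mathrm{opt}+n/T)$.
\end{corollary}

\subsection{Random label noise}

The corollary says nothing when a constant fraction of the labels is wrong. Suppose, however, that each label of a fixed tree is independently replaced, with known probability $\nu<2/3$, by a uniformly random wrong topology. Put $\beta=1-3\nu/2$. We again rescale the predictions and use the extended loss, now with unbiased gradient estimates as in \cite{NDRT13}.

\begin{theorem}[Noisy quartets]\label{thm:noise}
Let $\eps\in[1/n,1/2]$. For every distribution on quartets,
\[
M=\frac{n}{\beta^2}\exp\Big(O\big(\sqrt{\ln n\,\ln(L/\eps)}\big)\Big)
\]
noisy examples suffice to compute, in time $\mathrm{poly}(M)$, a predictor that disagrees with the tree with probability at most $12\eps$ in expectation.
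\end{theorem}

For constant $\eps$ and $\nu$ this is $n^{1+o(1)}$ examples.

\begin{proof}
Take \eqref{eq:params} and \eqref{eq:theta} with this $\eps$, and let $\eta=\beta\theta\eps/2$. Let $\Delta$ be the least even integer with $M=n\Delta/2\ge J\ln(1+J)/\eta^2$. By \eqref{eq:Lambda}, $M$ has the stated size.

For each of the three duels, run one hub procedure and one matrix learner on all $M$ rounds. Predict the sign of $\Pi(q_t)$, where $q_t=p_t/\theta$. Let $I_t^+$ and $I_t^-$ indicate that the \emph{true} topology is the $+$ or the $-$ side of the duel, and define
\[
f_t(q)=I_t^+\ell(q)+I_t^-\ell(-q).
\]
Let $\tilde I_t^\pm$ be the corresponding indicators for the observed label, minus $\nu/2$. Over the noise of round $t$ we have $\E\tilde I_t^\pm=\beta I_t^\pm$, and always $|\tilde I_t^+|+|\tilde I_t^-|\le1$. With $\ell'$ a fixed choice of subgradient, pass
\[
g_t=-\tilde I_t^+\ell'(q_t)+\tilde I_t^-\ell'(-q_t)\in[-1,1]
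\]
to the matrix learner. The conditional mean of $g_t$ is $-\beta$ times a subgradient of $f_t$ at $q_t$.

The scores $\sigma_t$ of Lemma~\ref{lem:margin} do not depend on the noise. Convexity and Lemma~\ref{lem:matrix} therefore give
\[
\E\sum_t\big(f_t(q_t)-f_t(\sigma_t/\theta)\big)\le\frac1{\beta\theta}\,\E\sum_tg_t(\sigma_t-p_t)\le\frac{2\eta M}{\beta\theta}=\eps M .
\]
By Lemma~\ref{lem:margin}, $f_t(\sigma_t/\theta)$ is at most $1/2$, and is zero if both pairs are served. By Lemma~\ref{lem:hubs}, its expected sum is at most $\eps n\Delta/2=\eps M$. So $\E\sum_tf_t(q_t)\le2\eps M$.

If the true topology loses this duel then $f_t(q_t)\ge1/2$. This happens in at most $4\eps M$ rounds in expectation. Add over the three duels and stop before a uniformly random round.
\end{proof}

\section{A Limit under Adversarial Noise}

The factor on $\OPT$ in Theorem~\ref{thm:intro} cannot be brought down to one. We show this by the method of \cite{DLS13}, which derives hardness of improper learning from hardness of random constraint satisfaction. The assumption is of the kind introduced in \cite{Fei02,Ale03}.

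\begin{assumption}[Noisy $4$-XOR]\label{as:xor}
Fix any constants $\zeta,\nu>0$, and draw $\lfloor n^{2-\zeta}\rfloor$ independent uniform tuples $(i_1,\dots,i_4)\in[n]^4$. No polynomial-time algorithm distinguishes, with constant advantage, uniformly random signs $y$ from the signs $y=x_{i_1}x_{i_2}x_{i_3}x_{i_4}$, each flipped with probability $\nu$, for a uniform $x\in\{\pm1\}^n$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{as:xor}, for all constants $\alpha<4/3$ and $\zeta\in(0,1)$, no polynomial-time algorithm for quartets guarantees $\E[\mathrm{Mistakes}]\le\alpha\,\OPT+O(n^{2-\zeta})$.
\end{theorem}

\begin{proof}
Take $T=\lfloor n^{2-\zeta/2}\rfloor$ tuples, and the $8n$ items $(j,i,s)\in[4]\times[n]\times\{\pm1\}$. For a tuple with sign $y$, draw uniform signs $s_1,\dots,s_4$ and present the four items $(j,i_j,s_j)$, which we name by $j$. Give the label $12|34$ if $ys_1s_2s_3s_4=-1$, and $13|24$ otherwise. If the signs $y$ are uniform, every prediction errs with probability at least $1/2$.

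In the planted case, place $(j,i,s)$ in the cluster $(j,sx_i)$, and make each cluster a subtree. Join the eight clusters as follows. On one side of a central edge, $(1,+)$ and $(2,+)$ are siblings, and so are $(3,+)$ and $(4,+)$. The other side is the same with $-$ in place of $+$.

The signs $\tau_j=s_jx_{i_j}$ are uniform and independent. If their product is $-1$, then $\tau_1=\tau_2$ or $\tau_3=\tau_4$, and the tree gives $12|34$. Given that their product is $+1$, with probability $1/4$ we have $\tau_1=\tau_3\ne\tau_2=\tau_4$, and the tree gives $13|24$. Thus $\E[\OPT]\le(3/8+\nu)T$.

The supposed algorithm then errs on a uniformly random round with probability at most $\alpha(3/8+\nu)+o(1)$. For small $\nu$ this is below $1/2$ by a constant, so checking that round distinguishes the two cases.
\end{proof}

\section{Conclusions}

Quartets and betweenness constraints can be predicted in polynomial time with $n^{1+o(1)}$ mistakes, although fitting them is NP-hard. The hub procedure gives a margin on most rounds of any fixed sequence, and boosting with the extended loss turns this into a mistake bound that does not grow with $T$.

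Two questions remain. One is whether $n\,\mathrm{polylog}(n)$ mistakes suffice, as they do for rooted triplets. The other is whether a constant factor on $\OPT$ is attainable with an almost linear additive term.

\end{document}
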